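# Pooling and Sampling Together: Annihilating Tokens for Electrical Flow Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Becchetti, Bonifaci and Natale studied two decentralized ways of computing electrical potentials. Jacobi's iteration sends real numbers over every edge. Token diffusion only counts random walkers, but it keeps each walker alive until it hits the sink. We ask what happens if the sink emits negative tokens instead, and opposite tokens cancel when they meet. The mean of this process is exactly Jacobi's iteration, so the issue is how many tokens it holds.

Suppose each terminal emits $K$ tokens per round and the walks are lazy. We prove that on every finite connected weighted network, the expected number $M$ of tokens in the steady state satisfies
$$KW\le M\le KW+85\sqrt{KH}.$$
Here $KW$ is the number of tokens needed to represent the mean, and $H$ is at most the maximum hitting time. On every vertex-transitive network, averaged over the terminals, $M$ has order exactly $KW+\sqrt{KH}$, whereas absorption needs $KH$ tokens. On bounded-degree expanders with unit weights, the process maintains the flow within any fixed relative mean-square error using $O(n^{2/3})$ expected messages per round.

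## 1 Introduction

A network of simple agents can compute its own electrical potentials. Becchetti, Bonifaci and Natale [4] analyzed two protocols for doing so. In the *pooling* protocol, which is Jacobi's method, every node repeatedly averages the values of its neighbours. In the *sampling* protocol, the source releases $K$ random walkers per round and the sink absorbs them. A node then reads its potential off the number of walkers it holds.

Sampling needs no real arithmetic, but it is expensive. Its expected steady-state population is $K$ times the hitting time of the sink. For typical terminals this is at least linear in the number of nodes, however well connected the network is.

The two protocols also treat the sink differently. Jacobi's method feeds it a *negative* current, while token diffusion grounds it. The faithful sampling version of Jacobi's method would therefore release negative tokens at the sink. Nothing is then absorbed, and tokens can disappear only by cancelling one another. This suggests two questions.

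- **(Q1)** How many tokens does the network hold if its only means of removing them is to cancel opposite tokens at the same node?
- **(Q2)** How accurate is the resulting estimate of the flow, and what does it cost in time and messages?

### 1.1 Our contribution

Throughout, the network is finite and connected and the walk is lazy. Let $p$ be the potential vector, normalized to have mean zero under the stationary distribution, and let $W=\sum_u \mathrm{vol}(u)|p_u|$. Let $H$ be the largest expected hitting time of a node from stationarity, and let $M$ be the expected number of tokens in the steady state. On (Q1) we prove the following.

1. **Cancellation is optimal up to a square-root term** (Theorem 4.3). For all weights, all terminals and all $K\ge1$,
$$KW\le M\le KW+85\sqrt{KH}.$$
The lower bound is what the mean alone requires. Any counters that are unbiased for $K\,\mathrm{vol}(u)$ times a solution of Kirchhoff's equations hold at least $KW/2$ tokens in expectation. Moreover, $W$ is at most four times the mixing time.

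2. **The square-root term is necessary** (Theorem 4.4). On every vertex-transitive network, averaged over the terminals, $M$ is within absolute constant factors of $KW+\sqrt{KH}$. The same average for the absorbing process is $KH$. On the $d$-dimensional torus with $n$ nodes, for fixed $d$ and $K=1$, our population has order $n^{2/d}$ when $d\le4$ and $n^{1/2}$ when $d\ge4$.

On (Q2), we show that the bias decays at Jacobi's rate and that the noise is controlled by $M/K^2$ at all times (Theorem 5.1). On bounded-degree expanders with unit weights, a fixed relative mean-square error therefore costs $O(n^{2/3})$ expected messages per round (Corollary 5.2). Jacobi's method sends $\Theta(n)$. We also bound the time needed to clear stale tokens after the network changes (Proposition 5.3).

### 1.2 Related work

**Tokens and electrical flows.** The link between random walks and potentials is classical [10]. We take the token estimator, and the questions of accuracy and message complexity, from [4]. DeGiovanni and Guevara Vasquez [9] describe boundary value problems on graphs through walks of charged particles. Cancelling signed walkers is an established device in quantum Monte Carlo [5].

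**Two-type annihilation.** Our process is the reaction $A+B\to\emptyset$ driven by two point sources. The closest work we know is by Ben-Naim and Redner [3], who studied this steady state in one-dimensional and radial geometries using scaling arguments and reaction-diffusion equations. They found a concentration proportional to the square root of the flux when the flux is small. The term $\sqrt{KH}$ is a rigorous counterpart of that law.

The rigorous work we know concerns other settings. Bramson and Lebowitz [6] determined the decay of the density on $\mathbb Z^d$ without injection and found the critical dimension four. See [7, 12] for unequal jump rates and other infinite graphs, and [8, 11] for extinction times on finite graphs. We know of no earlier steady-state bound of the above kind for general networks.

**Techniques.** Separating local imbalance from the rate of collisions goes back to [6]. Prescribed trajectories and the tracking of discrepancies appear in [7], and Lemma 3.2 is a version of a known coupling [1, 7]. Second-moment bounds for the meeting of two walks are standard [2]. Our collision lemma combines a reweighted second moment with the observation that the destroyed tokens form a vertex cover of the graph of meetings. It needs no mixing, symmetry or degree assumption.

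### 1.3 Outline

Section 2 fixes notation. Section 3 defines the process and constructs its steady state. Section 4 answers (Q1) and Section 5 answers (Q2). Section 6 lists what remains open.

## 2 Preliminaries on electrical networks and notation

The network has $n\ge2$ nodes and a symmetric nonnegative weight matrix $A=(w_{uv})$. We write $\mathrm{vol}(u)=\sum_v w_{uv}$, $D=\mathrm{diag}(\mathrm{vol})$, $L=D-A$ and $P=D^{-1}A$. The stationary distribution $\pi$ is proportional to $\mathrm{vol}$.

We give each node a loop carrying half its volume, so that $P(u,u)=1/2$. Loops change neither $L$ nor the flow. The eigenvalues of $P$ are then $1=\rho_1>\rho_2\ge\dots\ge\rho_n\ge0$. Let $\varphi_1=\mathbf 1,\varphi_2,\dots,\varphi_n$ be corresponding eigenvectors, orthonormal in $\ell^2(\pi)$. Put $t_{\rm rel}=1/(1-\rho_2)$, and let $t_{\rm mix}$ be the mixing time at total variation distance $1/4$.

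Token configurations are row vectors. We write $z^+$ and $z^-$ for the positive and negative parts of $z$, $\chi_u$ for the unit vector at $u$, and $\langle z,f\rangle=\sum_u z(u)f(u)$. We call $z$ *balanced* if its entries sum to zero. Comparing both parts of a balanced $z$ with multiples of $\pi$ gives
$$\|zP^{r}\|_1\le \tfrac12\|z\|_1\qquad(r\ge t_{\rm mix}).\tag{1}$$

Define
$$h_r(u)=\frac{P^r(u,u)}{\pi(u)}-1,\qquad H=\max_u\sum_{r\ge0}h_r(u).$$
The sum equals the expected time to hit $u$ from $\pi$ [13, Chapter 10]. Also $H\ge\max_u h_0(u)\ge n-1\ge1$.

**Fact 2.1.** *For all nodes $x,y$ and all $r\ge0$:*

*(a) $h_r(x)$ is nonnegative and nonincreasing in $r$, so $h_r(x)\le H/(r+1)$;*

*(b) $|P^r(x,y)/\pi(y)-1|\le\sqrt{h_r(x)h_r(y)}$;*

*(c) $\sum_y (P^r(x,y)-\pi(y))^2/\pi(y)=\sum_y P^r(x,y)^2/\pi(y)-1=h_{2r}(x)$.*

All three follow from the expansion $P^r(x,y)/\pi(y)-1=\sum_{i\ge2}\rho_i^r\varphi_i(x)\varphi_i(y)$, since $\rho_i\ge0$.

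Let $s_+$ be the source and $s_-$ the sink, and put $b=\chi_{s_+}-\chi_{s_-}$. We allow $s_+=s_-$, which is convenient when averaging. Let $p$ be the solution of Kirchhoff's equations $Lp=b^{\top}$ with $\langle\pi,p\rangle=0$. Set
$$\mu(u)=\mathrm{vol}(u)\,p_u,\qquad W=\|\mu\|_1 .$$
The vector $\mu$ is the unique balanced solution of $\mu(I-P)=b$, so $\mu=\sum_{r\ge0}bP^r$. We write $\|f\|_L^2=f^\top Lf$. Thus $\|f-p\|_L^2$ is the energy of the difference between the flow induced by $f$ and the electrical flow.

**Proposition 2.2.** *We have $W\le 2H$ and $W\le4t_{\rm mix}$. Every solution $p'$ of Kirchhoff's equations satisfies $\sum_u\mathrm{vol}(u)|p'_u|\ge W/2$.*

*Proof.* By Fact 2.1(b) and Cauchy–Schwarz,
$$\frac{|\mu(u)|}{\pi(u)}\le\sum_{r\ge0}\Big(\sqrt{h_r(s_+)h_r(u)}+\sqrt{h_r(s_-)h_r(u)}\Big)\le2H .$$
By (1), $W\le\sum_r\|bP^r\|_1\le 2t_{\rm mix}\sum_{k\ge0}2^{-k}=4t_{\rm mix}$. Finally, $p=p'-\langle\pi,p'\rangle\mathbf 1$, and the last claim follows from the triangle inequality. ∎

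By Jensen's inequality, counters with means $K\,\mathrm{vol}(u)p'_u$ therefore have expected total absolute value at least $KW/2$.

## 3 Token diffusion with annihilation

Each node keeps one integer $Z(u)$. It stands for $|Z(u)|$ tokens, all with the sign of $Z(u)$.

> **Algorithm 1** (one round at node $u$, with integer parameter $K\ge1$).
>
> 1. Send each token, independently, to node $v$ with probability $w_{uv}/\mathrm{vol}(u)$. The choice $v=u$ is allowed.
> 2. Set $Z(u)$ to the sum of the signs of the tokens received, plus $Kb_u$.
>
> **Estimator.** Return $V(u)=Z(u)/(K\,\mathrm{vol}(u))$.

Equivalently, the tokens move, $K$ positive tokens appear at $s_+$ and $K$ negative ones at $s_-$, and opposite tokens at the same node are destroyed in pairs. We write $Z_t$ and $V_t$ for the values after round $t$. Unless stated otherwise $Z_0=0$, so $Z_t$ is always balanced.

We will also view the process through *trajectories*. Each token receives its own independent, infinite random walk and follows it until it is destroyed. The pairs to destroy are chosen by a fixed rule that ignores future steps. This gives the same law for $(Z_t)$, and a trajectory remains defined after its token is gone.

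### 3.1 Correctness and rate of convergence

Let $\tilde p_0=0$ and $\tilde p_{t+1}=D^{-1}(A\tilde p_t+b^\top)$ be Jacobi's iterates.

**Lemma 3.1.** *For every $t$, $\mathbb E V_t=\tilde p_t$ and $\|\tilde p_t-p\|_L\le\rho_2^t\|p\|_L$.*

*Proof.* Cancellation does not change signed counts, so $\mathbb E[Z_{t+1}\mid Z_t]=Z_tP+Kb$. Dividing entry $u$ by $K\,\mathrm{vol}(u)$ gives Jacobi's recurrence. Moreover $p-\tilde p_t=P^tp$, and the bound follows by expanding $p$ in the $\varphi_i$. ∎

### 3.2 The steady state

Call the process *free* if no tokens are injected. The number of tokens in a free process never increases.

**Lemma 3.2.** *Two copies $Z,Z'$ of the process, with arbitrary initial configurations, can be coupled so that $Z'-Z$ is a free process.*

*Proof.* For every round $t$, node $u$ and half-integer $j\in\mathbb Z+\frac12$, draw an independent node $\xi_t(u,j)$ with law $P(u,\cdot)$. For integers $k\le k'$, let
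$$S_{t,u}(k,k')=\sum_{k<j<k'}\chi_{\xi_t(u,j)},\qquad S_{t,u}(k',k)=-S_{t,u}(k,k').$$
For any integers $k,k'$, the vector $S_{t,u}(k,k')$ has the law of the outcome of moving $|k'-k|$ tokens with the sign of $k'-k$ from $u$.

Update $Z$ by $Z_t=\sum_uS_{t,u}(0,Z_{t-1}(u))+Kb$, and update $Z'$ in the same way. Then
$$Z'_t-Z_t=\sum_uS_{t,u}\big(Z_{t-1}(u),Z'_{t-1}(u)\big).$$
Given the past, this is one round of the free process. ∎

**Proposition 3.3.** *As $t\to\infty$, $Z_t$ converges in law, together with its first two moments, to a stationary configuration $Z_\infty$ with mean $K\mu$. Put $M=\mathbb E\|Z_\infty\|_1$. Then $\mathbb E\|Z_t\|_1\le2M$ for every $t$.*

*Proof.* Use the variables $\xi_t$ for all $t\in\mathbb Z$, and let $Z^{[k]}$ start empty at time $-k$. By Lemma 3.2, $Z^{[k+1]}_0-Z^{[k]}_0$ has the law of the free process started from $Kb$ and run for $k$ rounds.

That process has finitely many states and at most $2K$ tokens. From any nonzero state it loses a pair within $n$ rounds with positive probability, because a positive token can walk to a negative one while all other tokens stay put. Hence it is nonempty after $k$ rounds with exponentially small probability.

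It follows that $Z^{[k]}_0$ is almost surely eventually constant in $k$ and converges in $L^2$. The limits at times $0$ and $1$ have the same law and are related by one round of the process, so this law is stationary. Since $Z_t$ has the law of $Z_0^{[t]}$, it converges as claimed. Lemma 3.1 identifies the mean.

Finally, couple $Z$ with a stationary copy. Their difference is free and initially has $M$ tokens in expectation, so $\mathbb E\|Z_t\|_1\le M+M$. ∎

Let $m(u)=\mathbb E|Z_\infty(u)|$. Let $a(u)$ be the expected number of tokens destroyed at $u$ in one round of the steady state. Counting tokens without signs gives
$$m=mP+K\chi_{s_+}+K\chi_{s_-}-a,\qquad\text{and hence}\qquad \sum_ua(u)=2K.\tag{2}$$

## 4 The number of tokens

To bound $M$, we smooth the positive and negative tokens by $\tau$ steps of the walk. If the two smoothed profiles overlap much, many tokens are about to be destroyed, which (2) forbids. If they fluctuate little, their means cannot overlap much either. Balancing the two estimates will give $\tau\approx\sqrt{H/K}$.

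### 4.1 Collisions

For a configuration $z$, put $F_r^\pm=z^\pm P^r$ and define the *overlap*
$$O_r(z)=\sum_u\min\{F_r^+(u),F_r^-(u)\}.$$
It is nondecreasing in $r$, because $\min\{F^+,F^-\}P\le\min\{F^+P,F^-P\}$ entrywise.

**Lemma 4.1.** *Start the process, with or without injection, from a configuration $z$, and let $\tau\ge0$ be an integer. Let $X$ be the number of tokens of $z$ destroyed in the first $2\tau$ rounds. Then*
$$O_\tau(z)\le 8\,\mathbb EX+1+\frac H{\tau+1}.$$

*Proof.* Since $O_0(z)=0$, we may assume $\tau\ge1$. Set $T=\tau+1$ and $\theta=2(T+H)/T$, and define the weights
$$\omega_r(x)=\frac1{F^+_r(x)+F^-_r(x)+\theta\pi(x)} .$$
Let $i$ range over the positive tokens of $z$ and $j$ over the negative ones, with trajectories $\gamma_i$ and $\gamma_j$. Put
$$f_{ij}=\sum_{r=\tau}^{2\tau}\mathbf 1\{\gamma_i(r)=\gamma_j(r)\}\,\omega_r(\gamma_i(r)),\qquad J_i=\sum_jf_{ij},\qquad J_j=\sum_if_{ij},$$
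and let $S=\mathbb E\sum_{i,j}f_{ij}$.

*First moment.* For $y,y'\ge0$, $c>0$ and $y_0=\min\{y,y'\}$, we have
$$\frac{yy'}{y+y'+c}\ge\frac{y_0^2}{2y_0+c}\ge\frac{y_0}2-\frac c4 .$$
The trajectories are independent and the overlap is nondecreasing, so
$$S=\sum_{r=\tau}^{2\tau}\sum_xF_r^+(x)F_r^-(x)\,\omega_r(x)\ \ge\ T\Big(\frac{O_\tau(z)}2-\frac\theta4\Big).\tag{3}$$

*Second moment.* Expand $f_{ij}^2$ and apply the Markov property at the earlier of the two times. Using $\omega_r\le1/(\theta\pi)$ and Fact 2.1,
$$\mathbb Ef_{ij}^2\le2\,\mathbb Ef_{ij}\cdot\max_x\sum_{k=0}^{T-1}\sum_y\frac{P^k(x,y)^2}{\theta\pi(y)}\le\frac{2(T+H)}\theta\,\mathbb Ef_{ij}=T\,\mathbb Ef_{ij}.$$
Given $\gamma_i$, the variables $f_{ij}$ are independent over $j$, and
$$\mathbb E[J_i\mid\gamma_i]=\sum_{r=\tau}^{2\tau}(F_r^-\omega_r)(\gamma_i(r))\le T .$$
Therefore
$$\mathbb EJ_i^2\le\mathbb E\big(\mathbb E[J_i\mid\gamma_i]^2\big)+\sum_j\mathbb Ef_{ij}^2\le2T\,\mathbb EJ_i .$$
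The same holds for negative tokens. Summing over all tokens $k$ of $z$ gives $\sum_k\mathbb EJ_k^2\le4TS$.

*Covering.* If $f_{ij}>0$, the two trajectories are at the same node in some round $r\le2\tau$. The two tokens cannot both survive that round, whatever the other tokens do. Hence
$$\sum_{i,j}f_{ij}\le\sum_k\mathbf 1\{k\text{ is destroyed by round }2\tau\}\,J_k .$$
Apply Cauchy–Schwarz to the sum and the expectation together. This gives $S^2\le\mathbb EX\cdot4TS$, so $\mathbb EX\ge S/(4T)$. By (3), $O_\tau(z)\le8\,\mathbb EX+\theta/2$. ∎

In the steady state, $2\tau$ rounds destroy $4K\tau$ tokens in expectation, by (2). Consequently
$$\mathbb E\,O_\tau(Z_\infty)\le32K\tau+1+\frac H{\tau+1}.\tag{4}$$

### 4.2 Fluctuations

**Lemma 4.2.** *Let $\tau\ge0$ and $g(u)=\big(1+\frac H{\tau+1}\big)\pi(u)$. There is a vector $\sigma\ge0$ with $\sum_u\sigma(u)\le\sqrt{M+2KH}$ such that, for every $u$,*
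$$\mathrm{Var}\big((Z_\infty P^\tau)(u)\big)\le g(u)\,(mP^\tau)(u)+\sigma(u)^2 .$$

*Proof.* Let $v(f)=\mathrm{Var}\langle Z_\infty,f\rangle$. Given the current configuration, the tokens move independently. Stationarity and the law of total variance give
$$v(f)=v(Pf)+\big\langle m,\,P(f^2)-(Pf)^2\big\rangle .$$
By (2), $mP\le m+a$. Thus $U(f)=v(f)-\langle m,f^2\rangle$ satisfies $U(f)\le U(Pf)+\langle a,f^2\rangle$. If $\langle\pi,f\rangle=0$ then $P^rf\to0$, and iterating gives
$$v(f)\le\langle m,f^2\rangle+\sum_{r\ge0}\big\langle a,(P^rf)^2\big\rangle .\tag{5}$$

Take $f=P^\tau(\cdot,u)-\pi(u)$. Since $Z_\infty$ is balanced, $\langle Z_\infty,f\rangle=(Z_\infty P^\tau)(u)$. Fact 2.1(a) and (b) give $P^\tau(\cdot,u)\le g(u)$, so
$$f^2\le P^\tau(\cdot,u)^2+\pi(u)^2\le g(u)P^\tau(\cdot,u)+\pi(u)^2 .$$
Now (5) gives the variance bound, with
$$\sigma(u)^2=M\pi(u)^2+\sum_{r\ge\tau}\sum_xa(x)\big(P^r(x,u)-\pi(u)\big)^2 .$$
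By Cauchy–Schwarz, Fact 2.1(c) and (2),
$$\Big(\sum_u\sigma(u)\Big)^2\le\sum_u\frac{\sigma(u)^2}{\pi(u)}=M+\sum_xa(x)\sum_{r\ge\tau}h_{2r}(x)\le M+2KH.\qquad∎$$

### 4.3 The bound for all networks

The two lemmas combine into our main result.

**Theorem 4.3.** *For every finite connected weighted network with lazy walk, every choice of terminals and every $K\ge1$,*
$$KW\le M\le KW+85\sqrt{KH}.$$

*Proof.* The lower bound is $\mathbb E\|Z_\infty\|_1\ge\|\mathbb EZ_\infty\|_1$.

For the upper bound, fix $\tau\ge0$. Let $F^\pm=Z_\infty^\pm P^\tau$ and $\alpha^\pm=\mathbb EF^\pm$. Then $\alpha^++\alpha^-=mP^\tau$ and $\alpha^+-\alpha^-=K\mu P^\tau$. Put
$$\delta=|\alpha^+-\alpha^-|,\qquad\beta=\min\{\alpha^+,\alpha^-\},$$
so that $mP^\tau=\delta+2\beta$. Since $P$ contracts the $\ell_1$ norm,
$$M=\sum_u\big(\delta(u)+2\beta(u)\big)\le KW+2\sum_u\beta(u).\tag{6}$$

Fix a node and drop it from the notation. By Lemma 4.2,
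$$\begin{aligned}
\delta+2\beta-2\,\mathbb E\min\{F^+,F^-\}&=\mathbb E|F^+-F^-|\\
&\le\sqrt{\delta^2+g(\delta+2\beta)+\sigma^2}\\
&\le\sqrt{\delta^2+g\delta}+\sqrt{2g\beta}+\sigma\\
&\le(\delta+g/2)+(\beta+g/2)+\sigma .
\end{aligned}$$
The terms in $\delta$ cancel, leaving
$$\beta\le2\,\mathbb E\min\{F^+,F^-\}+g+\sigma .$$
Sum this over the nodes and use (4) and (6):
$$M\le KW+128K\tau+6+\frac{6H}{\tau+1}+2\sqrt{M+2KH}.$$

Let $R=\sqrt{KH}\ge1$ and choose $\tau=\lfloor R/(4K)\rfloor$. Then $K\tau\le R/4$ and $H/(\tau+1)\le4R$. Write $\Delta=M-KW$. Proposition 2.2 gives $KW\le2R^2$, so
$$\Delta\le62R+2\sqrt{\Delta+4R^2}\le66R+2\sqrt\Delta\le74R+\Delta/8 .$$
Since $\Delta$ is finite, $\Delta\le85R$. ∎

**Remark.** The proof applies unchanged to many sources and sinks. The injection $Kb$ may be any balanced integer vector of $\ell_1$ norm $2K$.

### 4.4 A matching lower bound

A network is *vertex-transitive* if its weight-preserving automorphisms act transitively on the nodes. Let $\overline M$ and $\overline W$ be the averages of $M$ and $W$ over independent uniform terminals $s_+,s_-$.

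**Theorem 4.4.** *On every finite connected vertex-transitive network with lazy walk, and for every $K\ge1$,*
$$\tfrac1{21}\big(K\overline W+\sqrt{KH}\big)\le\overline M\le K\overline W+85\sqrt{KH}.$$
*Moreover, $t_{\rm rel}\le\overline W\le4t_{\rm mix}$.*

*Proof.* The upper bounds follow from Theorem 4.3 and Proposition 2.2.

Rescale $\varphi_2$ to a function $\varphi$ with $\max|\varphi|=\varphi(x)=1$ for some node $x$. Then
$$W\ge\langle\mu,\varphi\rangle=t_{\rm rel}\big(\varphi(s_+)-\varphi(s_-)\big).$$
For $s_+=x$ and uniform $s_-$, the right side has mean $t_{\rm rel}$. By transitivity, the average of $W$ over $s_-$ does not depend on $s_+$. Hence $\overline W\ge t_{\rm rel}$.

Since $\overline M\ge K\overline W$, it remains to prove $\overline M\ge\sqrt{KH}/20$. Let $T=\lfloor\sqrt{H/(24K)}\rfloor$. If $T<t_{\rm rel}$, then $\sqrt{H/(24K)}<2t_{\rm rel}$, so $\sqrt{KH}\le10Kt_{\rm rel}\le10\overline M$. From now on assume $T\ge t_{\rm rel}$.

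*Meetings are rare.* Let $q$ be the probability that two independent stationary walks meet at one of the times $0,\dots,T-1$. By transitivity, $h_k(y)=\sum_{i\ge2}\rho_i^k$ for every $y$, and $H=\sum_{i\ge2}(1-\rho_i)^{-1}$.

The expected number of meetings at times $0,\dots,2T-1$ is $2T/n$. The strong Markov property at the first meeting and Fact 2.1(c) give
$$\frac{2T}n\ge\frac qn\sum_{k=0}^{T-1}h_{2k}=\frac qn\sum_{i\ge2}\frac{1-\rho_i^{2T}}{1-\rho_i^2}\ge\frac qn\cdot\frac{1-e^{-2}}2\,H .$$
Thus $q\le6T/H$.

*Many tokens live long.* Call a token injected in round $t$ *long-lived* if it is still present after round $t+T-1$. Consider the $KN$ positive tokens injected in rounds $1,\dots,N$. Call one of them *bad* if it is not long-lived and the token destroyed with it is not long-lived either.

A bad token and its partner were injected fewer than $T$ rounds apart. Their trajectories meet within the $T$ rounds that begin with the later injection. Because the terminals are independent and uniform, any given positive and negative trajectories are independent stationary walks from that round on. The expected number of bad tokens is therefore at most
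$$KN\cdot2KT\cdot\frac{6T}H\le\frac{KN}2 .$$

Each of the remaining positive tokens is long-lived or has a long-lived partner. This yields at least $KN/2$ distinct long-lived tokens in expectation, and each is counted in at least $T$ of the configurations $Z_1,\dots,Z_{N+T}$. So
$$\sum_{t=1}^{N+T}\mathbb E\|Z_t\|_1\ge\frac{KNT}2 .$$
Divide by $N$ and let $N\to\infty$. By Proposition 3.3,
$$\overline M\ge\frac{KT}2\ge\frac{\sqrt{KH}}{4\sqrt{24}}\ge\frac{\sqrt{KH}}{20}.\qquad∎$$

On the same networks, the absorbing process of [4] holds $KH$ tokens on average, since the mean hitting time between independent uniform nodes is $H$.

For example, take the unit-weight torus $\mathbb Z_\ell^d$ with $d$ fixed. Both $t_{\rm rel}$ and $t_{\rm mix}$ have order $\ell^2$. The order of $H$ is $\ell^2$ for $d=1$, $\ell^2\log\ell$ for $d=2$, and $\ell^d$ for $d\ge3$ [13]. In every dimension, then,
$$\overline M=\Theta\big(K\ell^2+\sqrt{K\ell^d}\big).$$
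For $K=1$ the dominant term changes at $d=4$, the critical dimension of [6].

## 5 Accuracy and cost

### 5.1 Stochastic accuracy of the estimator

Fewer tokens also inject less noise. Let $\mathrm{vol}_{\min}$ be the smallest volume of a node.

**Theorem 5.1.** *Under the assumptions of Theorem 4.3, for every $t\ge0$,*
$$\mathbb E\|V_t-p\|_L^2\le\rho_2^{2t}\|p\|_L^2+\frac{(4+\ln t_{\rm rel})\,M}{K^2\,\mathrm{vol}_{\min}} .$$

*Proof.* Lemma 3.1 bounds the squared bias by the first term, so it suffices to bound the variance. For a row vector $z$, put $\|z\|_*=\|D^{-1}z^\top\|_L$. This seminorm comes from an inner product.

The spectral expansion and the identity $\sum_i\varphi_i(y)^2=1/\pi(y)$ give
$$\|\chi_yP^r\|_*^2=\frac{\pi(y)}{\mathrm{vol}(y)}\sum_{i\ge2}\rho_i^{2r}(1-\rho_i)\varphi_i(y)^2\le\frac{c_r}{\mathrm{vol}_{\min}},\qquad c_r=\max_{0\le\lambda\le\rho_2}\lambda^{2r}(1-\lambda).$$
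We always have $c_r\le1/(2r+1)$. If $2r+1\ge t_{\rm rel}$, the maximum is attained at $\rho_2$, and these terms sum to at most $1$. Hence $\sum_rc_r\le2+\frac12\ln t_{\rm rel}$.

The vectors $\eta_k=Z_k-Z_{k-1}P-Kb$ are martingale differences, and
$$Z_t-\mathbb EZ_t=\sum_{k=1}^t\eta_kP^{t-k}.$$
Given the past, $\eta_k$ is a sum of $\|Z_{k-1}\|_1$ independent terms. Each has the form $\pm(\chi_Y-\mathbb E\chi_Y)$, where $Y$ is the new position of a token. By orthogonality and Proposition 3.3,
$$\mathbb E\|Z_t-\mathbb EZ_t\|_*^2\le\sum_{k=1}^t\mathbb E\|Z_{k-1}\|_1\,\frac{c_{t-k}}{\mathrm{vol}_{\min}}\le\frac{(4+\ln t_{\rm rel})M}{\mathrm{vol}_{\min}} .$$
Dividing by $K^2$ completes the proof. ∎

### 5.2 Time and message complexity

Count one message for each token that crosses an edge. By Proposition 3.3 and Theorem 4.3, the expected number of messages in any round is at most
$$2M\le2KW+170\sqrt{KH}.$$

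**Corollary 5.2.** *Fix $0<\varepsilon<1$. Consider unit-weight graphs whose degrees and relaxation times are bounded by a constant, with any two distinct terminals. For a suitable $K=\Theta(n^{1/3})$, Algorithm 1 sends $O(n^{2/3})$ messages per round in expectation, and*
$$\mathbb E\|V_t-p\|_L^2\le\varepsilon^2\|p\|_L^2\qquad\text{for all }t\ge t_{\rm rel}\ln(2/\varepsilon).$$
*The implied constants depend on $\varepsilon$ and on the assumed bound.*

*Proof.* Here $H\le t_{\rm rel}/\min_u\pi(u)=O(n)$ and $t_{\rm mix}=O(\log n)$ [13, Chapter 12]. Hence $M=O(K\log n+\sqrt{Kn})$. The energy $\|p\|_L^2$ is the effective resistance between the terminals, which is at least the reciprocal of the maximum degree.

Take $K=\lceil Cn^{1/3}\rceil$ with $C\ge1$. Then $M/K^2=O(1/C)$, and $M=O(n^{2/3})$ for fixed $C$. Choose $C$ large enough and apply Theorem 5.1. ∎

On these graphs Jacobi's method sends $\Theta(n)$ messages per round. The absorbing process holds $\Omega(n)$ tokens on average over the terminals, already for $K=1$.

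Becchetti, Bonifaci and Natale proposed tokens partly with changing weights in mind. After a change of weights or terminals, our process is left with a stale configuration, which is still balanced. Its mean converges to the new solution at Jacobi's rate, by the recurrence in Lemma 3.1. The surplus tokens are cleared as follows.

**Proposition 5.3.** *Start Algorithm 1 from a balanced configuration with $N\ge2$ tokens. Let $\tau=\max\{t_{\rm mix},\lceil\sqrt{H/K}\rceil\}$. Then*
$$\mathbb E\|Z_t\|_1\le2M+9\sqrt{KH}\qquad\text{for all }t\ge2\tau\lceil32\ln N\rceil .$$

*Proof.* Couple $Z$ with a copy started empty. By Lemma 3.2, their difference $Y$ is a balanced free process that starts with $N$ tokens. For balanced $y$, (1) gives
$$O_\tau(y)=\tfrac12\big(\|y\|_1-\|yP^\tau\|_1\big)\ge\tfrac14\|y\|_1 .$$
Lemma 4.1 then gives
$$\mathbb E\|Y_{t+2\tau}\|_1\le\tfrac{31}{32}\,\mathbb E\|Y_t\|_1+\tfrac18\big(1+\sqrt{KH}\big).$$
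After $\lceil32\ln N\rceil$ such blocks, $\mathbb E\|Y_t\|_1\le1+4(1+\sqrt{KH})\le9\sqrt{KH}$, and this quantity never increases afterwards. The copy started empty contributes at most $2M$. ∎

## 6 Beyond absorption: An outlook

Local cancellation lets a counting protocol follow Jacobi's iteration in expectation, with only $O(\sqrt{KH})$ tokens beyond those that its mean requires.

Our lower bound on this surplus concerns vertex-transitive networks and averages over the terminals. We have not determined the order of $M-KW$ for each individual network and pair of terminals. Nor do we claim that annihilation always beats absorption: when the sink is reached quickly from the source, the absorbing population can be smaller than $\sqrt{KH}$. It also remains open whether Theorem 4.3 survives when the weights drift in every round.
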